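# The Memory Cost of Permutation Invariance in Nonparametric Additive Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent fits an additive model with $p$ components of smoothness $s$ at the minimax rate while storing about $d=pn^{1/(2s+1)}$ numbers. Unlike the classical estimators, it returns an answer that depends on the order of the sample. We prove that this dependence is necessary, and we determine what it costs to remove it. Let $s>1/2$, $\kappa=2s/(2s+1)$ and $2\le p\le n^\kappa$. Up to logarithmic factors, the least memory with which a permutation-invariant one-pass estimator can attain the minimax rate is
$$\min\{np,\ d^{1+\kappa}+d\,p^{1/\kappa}\}$$
bits. This exceeds $d$ by a power of $n$ as soon as there are two covariates. When $p\ge n^{\kappa^2}$ it is the size of the whole data set, even if the design is known to be uniform. When $p\le n^{\kappa^2/(1+\kappa)}$, the same memory is needed by every algorithm that merely stays accurate when the sample is reordered.

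## 1 Introduction

Consider independent observations $Z_i=(X_i,Y_i)\in[0,1]^p\times\mathbb R$, $i=1,\dots,n$, from the additive model
$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=\alpha+\sum_{k=1}^pf_k(x^{(k)}).\tag{1}$$
The observations arrive one at a time, and only a limited number of bits can be carried from each to the next. We wish to estimate $f$ as accurately as if they had all been kept.

### 1.1 Nonparametric Additive Models

The additive form avoids the curse of dimensionality (Stone, 1985). For components of smoothness $s$, the minimax risk is of order $pn^{-2s/(2s+1)}$ (Raskutti et al., 2009).

The standard estimators include series least squares, penalized splines and backfitting (Hastie and Tibshirani, 1990). All are symmetric functions of the sample, and for good reason: by the Rao–Blackwell theorem, averaging an estimator over permutations of the data cannot increase its risk.

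One family of streaming methods imitates these estimators by accumulating summary statistics (Xue and Yao, 2022; Yang et al., 2024; Quan and Lin, 2024). The obstacle is the Gram matrix, whose size is quadratic in the number of coefficients. For a single covariate, Quan and Lin (2024) avoid storing it and attain the optimal order of memory.

### 1.2 Stochastic Gradient Descent

A second family updates the estimate itself. Zhang and Simon (2022) showed that stochastic gradient descent (SGD) on a growing basis is rate-optimal and nearly space-optimal. Chen and Klusowski (2024) introduced functional SGD (F-SGD) for model (1). They proved that it is minimax optimal in both $n$ and $p$ with $O(pn^{1/(2s+1)})$ stored coefficients, and they compared this with the storage used by online smooth backfitting and by kernel methods.

A comparison between particular algorithms leaves a basic question open. Is the advantage of SGD intrinsic, or could a better choice of summary statistics match it? A matching summary would be preferable in several ways. It would not depend on how the data were sorted, it could be merged across machines, and it would allow observations to be deleted.

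### 1.3 Contributions

We show that the advantage is intrinsic and find its size, up to logarithmic factors, over the range $p\le n^{2s/(2s+1)}$ studied by Chen and Klusowski.

- **Lower bounds.** Every rate-optimal permutation-invariant estimator needs polynomially more memory than F-SGD. We impose no linearity, continuity or computational restriction on the estimator, and the bounds hold under Gaussian noise. For moderate $p$, including every fixed $p\ge2$, they extend to all algorithms that tolerate reordering.

- **A matching estimator.** A multiscale sketch of the Gram matrix meets the lower bound up to the dimension at which it becomes optimal to store the sample.

**Organization.** Section 2 specifies the model and Section 3 the estimators. Section 4 states the results and relates them to earlier work. Section 5 discusses their scope, and Section 6 contains the proofs.

**Notation.** We write $\|g\|^2=\int g^2dP_X$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. Positive constants $c,C$, and those hidden in $\lesssim$, depend only on the parameters $s,Q,C_1,C_2$ introduced below. Throughout,
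$$\kappa=\frac{2s}{2s+1},\qquad d=pn^{1-\kappa},\qquad 2\le p\le n^\kappa .$$
The minimax rate is then $d/n\le1$.

## 2 Preliminaries

### 2.1 Function Spaces

Let $\psi_{2j-1}(x)=\sqrt2\sin(2\pi jx)$ and $\psi_{2j}(x)=\sqrt2\cos(2\pi jx)$. Fix $s>1/2$ and $Q>0$. The class $\mathcal W_p$ consists of the functions
$$f(x)=\alpha+\sum_{k\le p}\sum_{j\ge1}\theta_{jk}\psi_j(x^{(k)}),\qquad |\alpha|\le Q,\qquad \max_k\sum_jj^{2s}\theta_{jk}^2\le Q^2.\tag{2}$$

### 2.2 Assumptions

Fix $0<C_1<1<C_2$. Let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy the following conditions.

**Assumption 1.** $X$ has a density $p_X$ on $[0,1]^p$ with $C_1\le p_X\le C_2$.

**Assumption 2.** The regression function belongs to $\mathcal W_p$.

**Assumption 3.** $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]\le1$.

This is the well-specified setting of Chen and Klusowski (2024), with the trigonometric basis and the noise level scaled to one. We write $\mathcal P_0\subset\mathcal P$ for the submodel with uniform design and independent standard Gaussian noise.

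### 2.3 One-Pass Algorithms

A *$B$-bit algorithm*, with $B\ge1$, has states $S_i=U_i(S_{i-1},Z_i,\omega)\in\{0,1\}^B$ starting from a fixed $S_0$. It outputs a square-integrable function $\hat f$ determined by $(S_n,\omega)$. The seed $\omega$ is independent of the data and is not charged to the memory. All maps are arbitrary measurable functions, and they may depend on $n$, $p$ and the model constants.

The algorithm is *symmetric* if, for every input sequence, the law of $\hat f$ over the seed is unchanged when the sequence is permuted. Only the output is constrained, not the states. Examples include any function of sums $\sum_i\phi(Z_i,\omega)$, and any symmetric function of a reservoir sample.

The *risk* and the *worst-order risk* over $\mathcal P$ are
$$\sup_{P\in\mathcal P}\mathbb E\|\hat f-f\|^2\qquad\text{and}\qquad\sup_{P\in\mathcal P}\mathbb E_Z\max_\pi\mathbb E_\omega\|\hat f(Z_{\pi(1)},\dots,Z_{\pi(n)})-f\|^2 .$$
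In the second quantity the sample is still i.i.d., and the permutation $\pi$ cannot depend on the seed. The two risks coincide for symmetric algorithms.

## 3 The Estimators

Put $J=\lceil n^{1-\kappa}\rceil$. Let $\Phi(x)$ be the vector consisting of $1$ and the values $\psi_j(x^{(k)})$ for $j\le J$, $k\le p$. Let $\Theta$ be the convex set of corresponding coefficient vectors that obey (2). To *round* a number means to clip it to $[-n^C,n^C]$ and move it toward zero to a multiple of $n^{-C'}$, for sufficiently large constants $C,C'$.

**Rounded F-SGD.** Our benchmark is a finite-precision version of the three-stage procedure of Chen and Klusowski. Let $A=2(2s+1)/C_1$ and $c_0=1/(12A)$, and set
$$\gamma_i=A/i,\qquad J_i=\lceil\min\{c_0i/p,\ i^{1-\kappa}\}\rceil .$$
Let $\Phi_i$ be $\Phi(X_i)$ with the entries having $j>J_i$ set to zero. Take $\theta_i=0$ for $i\le i_0=\lceil p/c_0\rceil$. Afterwards, $\theta_i$ is the projection of
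$$\theta_{i-1}+\gamma_i(Y_i-\langle\theta_{i-1},\Phi_i\rangle)\Phi_i$$
onto the ball of radius $Q\sqrt{p+1}$. Observations and iterates are rounded.

**A symmetric estimator for $p\le n^{\kappa^2}$.** Let $\hat b=n^{-1}\sum_iY_i\Phi(X_i)$ and $\hat\Sigma=n^{-1}\sum_i\Phi(X_i)\Phi(X_i)^T$. Decompose
$$\hat\Sigma\theta=\hat\Sigma^\circ\theta+\sum_{0\le l\le\log_2J}\hat H_l\,\theta_{[l]}.$$
Here $\hat\Sigma^\circ$ retains the entries that involve at most one covariate. The vector $\theta_{[l]}$ collects the coordinates with $2^l\le j<2^{l+1}$, and $\hat H_l$ consists of the matching columns of $\hat\Sigma-\hat\Sigma^\circ$. Define
$$m_l=\lceil(n^\kappa+p^22^l)\,2^{-2sl}\log n\rceil,\qquad r_0=\lceil C\log n\rceil .\tag{3}$$
The algorithm stores three groups of sample averages.

1. It stores $\hat b$ and the averages of $\psi_j(X^{(k)})$ for $j\le2J+2$, $k\le p$. By the product-to-sum formulas, the latter determine $\hat\Sigma^\circ$.
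2. If $m_l\ge p2^l$, it stores $\hat H_l$.
3. Otherwise it stores $\hat H_l\Omega_{lr}$ for $r\le r_0$. The $\Omega_{lr}$ are independent matrices with $m_l$ columns, and the entries of each are four-wise independent and uniform on $\{\pm m_l^{-1/2}\}$.

Each summand is rounded before it is added, so the state is exactly invariant under permutations.

Let $\tilde\Sigma_r$ be $\hat\Sigma$ with each sketched block replaced by $\hat H_l\Omega_{lr}\Omega_{lr}^T$. When the stream ends, start from $\theta^0=0$ and compute
$$\theta^r=\operatorname{Proj}_\Theta\Big[\theta^{r-1}+\frac1{3C_2}\big(\hat b-\tilde\Sigma_r\theta^{r-1}\big)\Big].\tag{4}$$
The output is $\langle\theta^{r_0},\Phi\rangle$. Sign sketches are due to Alon et al. (1999), and the use of a fresh sketch at each iteration follows Pilanci and Wainwright (2016). The allocation (3) across frequencies is what makes the memory optimal.

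**A symmetric estimator for $p>n^{\kappa^2}$.** Store the sorted list of rounded observations. At the end, permute the list uniformly at random and run rounded F-SGD on it.

## 4 Main Results

### 4.1 Optimal Memory

We begin with the unconstrained benchmark. It is essentially known from Chen and Klusowski (2024) and Zhang and Simon (2022), and we prove it only so that all bounds refer to the same model of memory.

**Proposition 4.1.** *Rounded F-SGD uses at most $Cd\log n$ bits and has risk at most $Cd/n$. Conversely, for $\Lambda\ge1$, any $B$-bit algorithm with risk at most $\Lambda d/n$ over $\mathcal P_0$ has $B\ge cd/(\Lambda\log n)^C$.*

Our main theorem gives the corresponding answer for symmetric algorithms.

**Theorem 4.2.** *Let $M=\min\{np,\ d^{1+\kappa}+dp^{1/\kappa}\}$.*

*(a) There is a symmetric algorithm with at most $CM\log^4n$ bits and risk at most $Cd/n$ over $\mathcal P$.*

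*(b) For every $\Lambda\ge1$, a symmetric $B$-bit algorithm with risk at most $\Lambda d/n$ over $\mathcal P$ satisfies*
$$B\ge\frac{cM}{(\Lambda\log n)^C}.$$

The factor $\Lambda$ may grow with $n$. Since $M/d\ge n^{\kappa(1-\kappa)}$, the lower bound also gives a loss in the rate of convergence.

**Corollary 4.3.** *There is $c>0$ such that, for large $n$, every symmetric algorithm with the memory of rounded F-SGD has risk at least $n^c\cdot d/n$.*

Table 1 shows the three regimes. For $p=1$ the blocks $\hat H_l$ vanish and symmetry costs nothing beyond logarithms, in agreement with Quan and Lin (2024). The gap opens with the second covariate. For $s=2$ and $p=2$, it is $n^{1/5}$ against $n^{9/25}$.

| Dimension | All algorithms | Symmetric algorithms | Symmetric, $s=2$ |
|---|---|---|---|
| $2\le p\le n^{\kappa^2/(1+\kappa)}$ | $d$ | $d^{1+\kappa}$ | $p^{9/5}n^{9/25}$ |
| $n^{\kappa^2/(1+\kappa)}\le p\le n^{\kappa^2}$ | $d$ | $dp^{1/\kappa}$ | $p^{9/4}n^{1/5}$ |
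| $n^{\kappa^2}\le p\le n^\kappa$ | $d$ | $np$ | $np$ |

*Table 1: Bits necessary and sufficient for the minimax rate, up to logarithmic factors.*

Theorem 4.2(b) combines two lower bounds, each proved under a weaker hypothesis. The first needs no uncertainty about the design.

**Theorem 4.4.** *A symmetric $B$-bit algorithm with risk at most $\Lambda d/n$ over $\mathcal P_0$, where $\Lambda\ge1$, satisfies*
$$B\ge c\min\{np,\ dp^{1/\kappa}\}/(\Lambda\log n)^C.$$
*Conversely, $C\min\{np,dp^{1/\kappa}\}\log^4n$ bits suffice for a symmetric algorithm to have risk at most $Cd/n$ over $\mathcal P_0$.*

The second needs no symmetry.

**Theorem 4.5.** *Any $B$-bit algorithm with worst-order risk at most $\Lambda d/n$ over $\mathcal P$, where $\Lambda\ge1$, satisfies*
$$B\ge c\min\{n,\ d^{1+\kappa}\}/(\Lambda\log n)^C.$$
*This remains true if the noise is known to be standard Gaussian.*

The condition $d^{1+\kappa}\le n$ describes the first row of Table 1. In that row, the optimal memory is therefore $d$ for a shuffled sample and $d^{1+\kappa}$ for the same sample in arbitrary order.

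Both bounds have the same origin. To estimate one component, the others must be subtracted from the response. SGD does this immediately, using its current estimate. A symmetric algorithm must also work when the observations that determine the other components arrive last. It must therefore retain enough about the early observations to perform the subtraction afterwards.

Under a uniform design, unsubtracted components inflate the variance. Keeping the variance bounded requires removing about $p^{1/(2s)}$ coefficients of each component, or $p^{1/\kappa}$ in total. This is also the number of steps in the first two stages of F-SGD. We prove Theorem 4.4 by writing the data law, up to negligible error, as a mixture in which one half follows a slightly different regression function. Presenting that half first bounds the degrees of freedom of the estimator by what its state retains about a Gram matrix.

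Under an unknown design, unsubtracted components also cause bias. We prove Theorem 4.5 by encoding about $d^\kappa$ candidate coefficient vectors in the design density. We then reorder the sample so that the early observations describe the candidates, while the later ones reveal which candidate must be reported.

### 4.2 Comparisons with Prior Work

**Space bounds in nonparametric regression.** The lower bounds of Zhang and Simon (2022) and Quan and Lin (2024) measure the space needed to represent an accurate answer. They cannot distinguish SGD from other methods. Wu et al. (2026) separate working memory from representation size by a logarithmic factor in Gaussian mean estimation. Our bounds exceed the representation size polynomially.

**Memory–sample tradeoffs.** Steinhardt and Duchi (2015) and Sharan et al. (2019) identify regression problems that are hard for all algorithms with little memory. Our problem is easy for SGD, so the proofs must use the invariance of the estimator. We know of no earlier result that determines the memory cost of this invariance in regression.

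**The order of a stream.** Gaps between random and adversarial order are classical for selection (Munro and Paterson, 1980; Guha and McGregor, 2009). Feldman et al. (2010) relate symmetric streaming computations to mergeable ones. Clarkson and Woodruff (2009) prove quadratic space bounds for least squares on worst-case matrices. In our setting accuracy is required only on i.i.d. samples from a well-specified, well-conditioned model, so the hard instance has to be found inside such a sample.

## 5 Discussion and Conclusion

Without a memory constraint, an estimator gains nothing from depending on the order of an i.i.d. sample. With one, that dependence saves a polynomial amount of memory in additive regression. No choice of order-independent summaries can match F-SGD. The same conclusion applies to exact deletion schemes whose output law depends only on the multiset of observations that remain.

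The results have limits. We have not optimized the powers of $\Lambda\log n$, so we locate the memory threshold but do not give the exact risk below it. The optimal memory under worst-order risk is determined only when $d^{1+\kappa}\le n$. Finally, the design densities in Theorem 4.5 are bounded but not uniformly smooth, and a smoothness assumption on the design may reduce the term $d^{1+\kappa}$. By Theorem 4.4, it cannot reduce the other term.

## 6 Proofs

We may assume that $n$ exceeds a large constant. A quantity is *negligible* if it is $O(n^{-k})$ for every fixed $k$. Information is measured in nats. Besides the inequalities of Bernstein and Hoeffding, we use three standard facts.

**(F1)** (Tropp, 2012.) Let $H$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $L$, and suppose $\lambda_-I\preceq\mathbb EH\preceq\lambda_+I$. Then
$$\mathbb P\{\lambda_{\max}(H)\ge2\lambda_++xL\}\le ke^{-x},\qquad\mathbb P\{\lambda_{\min}(H)\le\lambda_-/2\}\le ke^{-\lambda_-/(8L)}.$$

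**(F2)** (Cover and Thomas, 2006, Chapter 10.) If $G\sim N(0,I_D)$, then every $\hat G$ satisfies $\mathbb E|\hat G-G|^2\ge D\exp\{-2I(G;\hat G)/D\}$.

**(F3)** Let $G\sim N(0,I_D)$ and $\tilde G=G+\varsigma N$, where $N\sim N(0,I_D)$ is independent of $(U,G)$. Then $I(U;\tilde G)\le I(U;G)/(1+\varsigma^2)$. This is the decay of relative entropy under the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5), applied to the law of $G$ given $U$.

### 6.1 A Common Reduction and Two Lemmas

For the lower bounds, put $t=\Lambda\log n$. We may assume that $t\le n^\epsilon$ for a small constant $\epsilon$. Otherwise the claims follow from $B\ge1$ by taking $C$ large.

Let $q$ be the largest power of two not exceeding $p/2$. Call $x^{(1)},\dots,x^{(q)}$ the *first group* of covariates and $x^{(q+1)},\dots,x^{(2q)}$ the *second group*. Define
$$\tau^2=t^5/n,\qquad J_1=\lfloor(n/t^8)^{1-\kappa}\rfloor,\qquad D=qJ_1,\qquad\rho=\tau\sqrt D,$$
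and let $u(x)=(\psi_j(x^{(k)}))_{j\le J_1,\,k\le q}\in\mathbb R^D$. Then $|u|^2\le2D$. Since $\kappa>1/2$, we have $d/t^4\lesssim D\le d$, and hence $\Lambda d/n=o(\rho^2)$.

Each prior below has regression function $\langle\beta,u\rangle+f_*$, where $\beta\sim N(0,\tau^2I_D)$ and $f_*$ depends only on the second group. Outside an event of negligible probability, $|\beta|\le2\rho$ and all coordinates of $\beta$ are at most $\tau t$ in absolute value. Because $J_1^{2s+1}\tau^2t^2\le1/t$, the components in the first group then satisfy (2).

Let $T$ be the projection of $\int\hat fu\,dx$ onto the ball of radius $2\rho$. Suppose the random law lies in the relevant model outside an event of negligible probability. Bessel's inequality and the assumed risk bound give
$$\mathbb E|T-\beta|^2\le\frac{\Lambda d}{C_1n}+\text{negligible}=o(\rho^2).\tag{5}$$
Under a bound on the worst-order risk, (5) also holds when the sample is reordered by any rule that does not use the seed.

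The first lemma limits what $B$ bits can retain about a Gram matrix. It is related to the bounds on quantized scores of Barnes et al. (2020).

**Lemma 6.1.** *Let $J_0$ be even, let $m=qJ_0\le n$, and put $v(x)=(\psi_j(x^{(q+k)}))_{j\le J_0,\,k\le q}$. Let $X_1,\dots,X_N$ be independent and uniform, with $N\le n$, and let $W=\sum_{i\le N}u(X_i)v(X_i)^T$. Every random variable $S$ with at most $2^B$ values satisfies*
$$\mathbb E\big\|\mathbb E[W\mid S]\big\|_F^2\lesssim Bt^2(n+J_1m).$$

*Proof.* Write $v_i=v(X_i)$, $V=(v_i)_{i\le N}$ and $\Psi(a)=(\psi_j(a))_{j\le J_1}$. Since $J_0$ is even, $|v_i|^2=m$. For a $D\times m$ matrix $A$ with $J_1\times m$ blocks $A_1,\dots,A_q$, define the seminorm
$$\|A\|_V=\max_{k,i}\sup_{a\in[0,1]}|\Psi(a)^TA_kv_i|.$$
Call $V$ good if $\|\sum_iv_iv_i^T\|_{\rm op}\le2n+mt^2$. By (F1), this fails with negligible probability. Given a good $V$,
$$\Psi(a)^TW_kv_i=\sum_{i'}\langle\Psi(a),\Psi(X_{i'}^{(k)})\rangle\langle v_{i'},v_i\rangle$$
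is a sum of independent centered terms. Each is bounded by $2J_1m$, and their total variance is at most $2J_1m(2n+mt^2)$. The sum is Lipschitz in $a$ with a constant polynomial in $n$.

Set $H=Ct^2(n+J_1m)$, and let $\mathcal E$ be the event that $V$ is good and $\|W\|_V\le H$. Bernstein's inequality and a union bound over $k$, $i$ and a polynomial grid in $a$ show that $\mathbb P(\mathcal E^c)$ is negligible.

Now fix a good $V$ and a matrix $A$ with $\|A\|_V\le H$. Then $\langle A,W\rangle=\sum_{i,k}\Psi(X_i^{(k)})^TA_kv_i$ has independent centered terms bounded by $H$. Their total variance is $\sum_i|Av_i|^2\le H\|A\|_F^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E\Big[\exp\Big\{\frac{\langle A,W\rangle}{2H}-\frac{\|A\|_F^2}{4H}\Big\}\Bigm|V\Big]\le1.\tag{6}$$

Let $\hat A=\mathbb E[W1_{\mathcal E}\mid S,V]$. It vanishes for bad $V$, satisfies $\|\hat A\|_V\le H$ by convexity, and takes at most $2^B$ values for each $V$. Summing (6) over these values and applying Jensen's inequality yields
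$$\mathbb E\langle\hat A,W\rangle-\tfrac12\mathbb E\|\hat A\|_F^2\le2HB.$$
Since $W$ is polynomially bounded, $\mathbb E\langle\hat A,W\rangle$ and $\mathbb E\|\mathbb E[W\mid S,V]\|_F^2$ both differ negligibly from $\mathbb E\|\hat A\|_F^2$. All three are therefore $O(HB)$. Removing $V$ from the conditioning can only decrease the second moment. ∎

The second lemma is a Gaussian form of the index problem (Kremer et al., 1999), in which the receiver sees noisy copies of all the entries except the requested one.

**Lemma 6.2.** *Let $G_1,\dots,G_m$ be independent $N(0,I_D)$ vectors, and let $S$ take at most $2^B$ values. Let $\tilde G_l=G_l+\varsigma N_l$, where the $N_l$ are independent standard Gaussian vectors, independent of $(G,S)$. Then, with $\tilde G_{-l}=(\tilde G_{l'})_{l'\ne l}$,*
$$\sum_lI(G_l;S,\tilde G_{-l})\le(1+\varsigma^{-2})B.$$

*Proof.* Put $U=(S,\tilde G_{-l})$ and $I_l=I(G_l;U)$, which is at most $B$. By the chain rule and (F3),
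$$I_l=I(\tilde G_l;U)+I(G_l;U\mid\tilde G_l)\le\frac{I_l}{1+\varsigma^2}+I(G_l;S\mid\tilde G).$$
Thus $I_l\le(1+\varsigma^{-2})I(G_l;S\mid\tilde G)$. The $G_l$ are independent given $\tilde G$, so $\sum_lI(G_l;S\mid\tilde G)\le I(G;S\mid\tilde G)\le B$. ∎

### 6.2 Proof of Proposition 4.1

The upper bound follows the recursive argument of Chen and Klusowski. First ignore rounding. Let $\delta_i$ be the expected squared distance from $\theta_i$ to the full coefficient sequence of $f$. Let $e=\hat f_{i-1}-f$, and let $g_i$ be the part of $f$ with $j>J_i$, so that $\|g_i\|^2\lesssim pJ_i^{-2s}$.

For $i>i_0$ we have $|\Phi_i|^2\le3pJ_i$ and $3\gamma_ipJ_i\le1/2$. Therefore
$$\begin{aligned}\delta_i&\le\delta_{i-1}-2\gamma_i\mathbb E\langle e,e+g_i\rangle_{L^2(P_X)}+3\gamma_i^2pJ_i(1+\mathbb E\|e\|^2)\\&\le\delta_{i-1}-\tfrac12\gamma_i\mathbb E\|e\|^2+\gamma_i\|g_i\|^2+3\gamma_i^2pJ_i\\&\le(1-1/i)^{2s+1}\delta_{i-1}+Cpi^{-1}\{(p/i)^{2s}+i^{-\kappa}\}.\end{aligned}$$
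The last step uses $\mathbb E\|e\|^2\ge C_1\delta_{i-1}$ and Bernoulli's inequality. Multiply by $i^{2s+1}$ and sum, using $\delta_{i_0}\lesssim p$ and $i_0\lesssim p$. This gives $\delta_n\lesssim p(p/n)^{2s}+pn^{-\kappa}\lesssim d/n$, and the risk is at most $C_2\delta_n$.

The event $\max_i|Y_i|>n^3$ has probability $O(n^{-4})$, while the loss is always $O(p)$. Off this event, each update is $1$-Lipschitz in the iterate and polynomially Lipschitz in the observation. Rounding therefore changes the final iterate by at most $1/n$.

For the lower bound, take $f_*=0$ and a law in $\mathcal P_0$. Since $I(\beta;S_n,\omega)\le B$, (5) and (F2) give $B\ge D$. ∎

### 6.3 Proof of Theorem 4.2(a)

If $p>n^{\kappa^2}$, then $M=np$. The randomly permuted list has the law of an i.i.d. sequence of rounded observations, so Proposition 4.1 applies.

Suppose now that $p\le n^{\kappa^2}$. Then $d\le n^{1-\kappa(1-\kappa)}$. Also $d^{1+\kappa}$ and $dp^{1/\kappa}$ are both at most $dn^\kappa=np$, so their sum is at most $2M$.

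*Memory.* Bounding a minimum by a weighted geometric mean gives
$$\min\{p2^l,\ n^\kappa2^{-2sl}\}\le d^\kappa,\qquad\min\{p2^l,\ p^22^{(1-2s)l}\}\le p^{1/\kappa}.$$
The weights on the second entries are $1-\kappa$ and $1/(2s)$, respectively. Hence $\min\{p2^l,m_l\}\lesssim(d^\kappa+p^{1/\kappa})\log n$. There are $O(\log^2n)$ stored matrices, each with $O(d)$ rows and $O(\log n)$ bits per entry. The total is $O(M\log^4n)$.

*Sampling error.* Let $\theta^*\in\Theta$ be the truncated coefficient vector and let $g=f-\langle\theta^*,\Phi\rangle$. Then $\|g\|^2\lesssim d/n$ and $C_1I\preceq\mathbb E\hat\Sigma\preceq C_2I$. Separating the mean and the variance,
$$\mathbb E|\hat b-\hat\Sigma\theta^*|^2\le C_2\|g\|^2+\frac{Cd}n(1+\|g\|^2)\lesssim\frac dn.\tag{7}$$

*Sketching error.* The products $\psi_j(x^{(k)})\psi_{j'}(x^{(k')})$ with $k<k'$ are orthonormal under Lebesgue measure. By Bessel's inequality, $\|\mathbb E\hat H_l\|_F^2\le2\int p_X^2\le2C_2$. Each entry of $\hat H_l$ has variance at most $4/n$, so
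$$\mathbb E\|\hat H_l\|_F^2\lesssim1+dp2^l/n.\tag{8}$$
For a fixed matrix $H$ and vector $a$, the error $H(\Omega_{lr}\Omega_{lr}^T-I)a$ is centered. Expanding its square shows that its second moment is at most $2\|H\|_F^2|a|^2/m_l$.

The matrices used in step $r$ are independent of the data and of $\theta^{r-1}$. Moreover, $|\theta_{[l]}|^2\le Q^2p2^{-2sl}$ for $\theta\in\Theta$. By (3) and (8),
$$\mathbb E|(\tilde\Sigma_r-\hat\Sigma)\theta^{r-1}|^2\lesssim\sum_l\frac{(1+dp2^l/n)\,p2^{-2sl}}{m_l}\lesssim\frac dn.\tag{9}$$

*Iteration.* By (F1), $\frac12C_1I\preceq\hat\Sigma\preceq3C_2I$ outside an event of negligible probability. When this holds and $\max_i|Y_i|\le n^3$, the update (4) satisfies
$$|\theta^r-\theta^*|\le\Big(1-\frac{C_1}{6C_2}\Big)|\theta^{r-1}-\theta^*|+|\hat b-\hat\Sigma\theta^*|+|(\tilde\Sigma_r-\hat\Sigma)\theta^{r-1}|+\frac1n,$$
where the last term covers rounding. The excluded events contribute $O(pn^{-4})$ to the risk. Minkowski's inequality, (7) and (9) now give $\mathbb E|\theta^{r_0}-\theta^*|^2\lesssim d/n$. ∎

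### 6.4 Proof of Theorem 4.4

Under the uniform design $\mathbb E\hat H_l=0$. We may then delete the term $1$ in (8) and the term $n^\kappa$ in (3), and Section 6.3 gives the upper bound.

For the lower bound, let $J_0$ be the largest even integer not exceeding $(q/t^9)^{1/(2s)}$. If $J_0=0$, then $p\lesssim t^9$ and Proposition 4.1 suffices. Otherwise take $v$ and $m=qJ_0$ as in Lemma 6.1, so that $p^{1/\kappa}/t^9\lesssim m\le n$.

Put $K=t^6$ and draw $\theta\sim N(0,KI_m/m)$ independently of $\beta$. Let $P=P_{\beta,\theta}$ be the law with $X$ uniform and
$$Y=\langle\beta,u\rangle+\langle\theta,v\rangle+\varepsilon,\qquad\varepsilon\sim N(0,1).$$
Since $J_0^{2s+1}Kt^2/m\le1/t$, this law lies in $\mathcal P_0$ outside an event of negligible probability. Hence (5) holds.

**Step 1: Degrees of freedom.** Write $u_i=u(X_i)$ and $v_i=v(X_i)$. By (5), $\mathbb E\langle T,\beta\rangle=(1+o(1))\rho^2$. Gaussian integration by parts in $\beta$ gives
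$$\mathbb E\sum_i\langle T,u_i\rangle\varepsilon_i=\tau^{-2}\mathbb E\langle T,\beta\rangle=(1+o(1))D.$$
Given $\theta$, the vectors $u_i\langle\theta,v_i\rangle$ are independent and centered. By Cauchy–Schwarz,
$$\Big|\mathbb E\sum_i\langle T,u_i\rangle\frac{\langle\theta,v_i\rangle}K\Big|\le2\rho\sqrt{nD/K}=2D/\sqrt t .$$
Consequently
$$\mathcal D:=\mathbb E\sum_i\langle T,u_i\rangle\Big(\varepsilon_i-\frac{\langle\theta,v_i\rangle}K\Big)\ge\frac D2.\tag{10}$$

**Step 2: An exact change of measure.** Draw an independent $\Delta\sim N(0,I_m/(Km))$ and set
$$\vartheta=\theta+\Delta,\qquad\xi=K\Delta-\theta/K.$$
These Gaussian vectors are uncorrelated, hence independent, and $\operatorname{Cov}(\xi)\preceq2KI_m/m$. Let $\mu=\mu_{\beta,\vartheta}$ be the law with $X$ uniform and
$$Y=\langle\beta,u\rangle+\langle\vartheta,v\rangle+\sqrt{1-1/K}\,\zeta,\qquad\zeta\sim N(0,1).$$

Take $Z\sim\mu$ and put $\varepsilon=Y-\langle\beta,u\rangle-\langle\theta,v\rangle$. Because $|v|^2=m$, the variable $\langle\Delta,v\rangle$ is $N(0,1/K)$ given $(\beta,\theta,X)$. It follows that the law of $Z$ given $(\beta,\theta)$ is exactly $P$, and that
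$$\mathbb E[\langle\xi,v\rangle\mid\beta,\theta,Z]=\varepsilon-\langle\theta,v\rangle/K.$$

Let $\phi_{\beta,\theta}(z)$ be the mean of $T(z,Z_2,\dots,Z_n)$ over the seed and over independent $Z_2,\dots,Z_n\sim P$. By symmetry, the $n$ terms in (10) are equal. The preceding identities therefore give
$$\mathcal D=n\,\mathbb E\int\langle\phi_{\beta,\theta}(z),u\rangle\langle\xi,v\rangle\,d\mu(z).\tag{11}$$

**Step 3: Finding $\mu$ inside the sample.** Under $\mu$,
$$\log\frac{d\mu}{dP}\le\frac1K+\frac12\langle\Delta,v\rangle^2+|\langle\Delta,v\rangle\zeta|.$$
Outside an event of negligible probability, $|\langle\Delta,v\rangle|\le t^{-2}$ and $|\zeta|\le t$, so the right side is less than $\log2$. Thus the total mass $\delta$ of $(\mu-2P)_+$ has negligible mean.

Define the probability measure $\mu'=(2P-\mu)_+/(1+\delta)$. The mixture $(\mu+\mu')/2$ is within $\delta$ of $P$ in $L^1$. Using it in place of $P$ in the definition of $\phi_{\beta,\theta}$ changes that function by at most $2\rho n\delta$. By Cauchy–Schwarz, the effect on (11) is negligible.

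Now draw $n$ observations from the mixture, and let $I_i$ indicate that the $i$-th comes from $\mu$. By (11) and symmetry,
$$\mathcal D=2\,\mathbb E\sum_iI_i\langle T,u_i\rangle\langle\xi,v_i\rangle+\text{negligible}.$$
By symmetry again, the expectation is unchanged if the $N=\sum_iI_i$ observations from $\mu$ are presented first. In that order, with $W=\sum_{i\le N}u_iv_i^T$,
$$\mathcal D=2\,\mathbb E\langle T,W\xi\rangle+\text{negligible}.\tag{12}$$

**Step 4: The memory bound.** Let $S$ be the state after $N$ observations, and let $\mathcal C=(\beta,\vartheta,N,\omega)$. Given $\mathcal C$, the first $N$ observations are independent of $\xi$ and the remaining observations taken together. They affect $T$ only through $S$. We may therefore replace $W$ in (12) by $\bar W=\mathbb E[W\mid S,\mathcal C]$.

The vector $\xi$ is independent of $\bar W$. Applying Lemma 6.1 conditionally on $\mathcal C$, we obtain from (10) and (12) that
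$$D^2\lesssim\rho^2\,\mathbb E|\bar W\xi|^2\lesssim\frac{t^5D}n\cdot\frac Km\cdot Bt^2(n+J_1m).$$
Hence
$$B\gtrsim\frac{nDm}{t^{13}(n+J_1m)}\gtrsim\frac{\min\{Dm,nq\}}{t^{13}}\gtrsim\frac{\min\{dp^{1/\kappa},np\}}{t^{26}}.\qquad∎$$

### 6.5 Proof of Theorem 4.5

Set
$$m=\lfloor\min\{d^\kappa,n/d\}/t^{41}\rfloor,\qquad\eta=t^{-9},\qquad a=\rho\sqrt m/\eta.$$
If $m<2$, Proposition 4.1 suffices, so assume $m\ge2$. We have $a^2=t^{23}Dm/n\le t^{-18}$. Thus $a\le\eta$ and $\rho\le\rho\sqrt m=\eta a$.

**Step 1: The prior.** Let $(\sigma_{rk})$ be a $q\times q$ Hadamard matrix, and consider the functions
$$w_{rj}(x)=q^{-1/2}\sum_{k\le q}\sigma_{rk}\psi_{2j}(x^{(q+k)}).$$
List them by increasing $j$, and call the first $m$ of them $w_1,\dots,w_m$. Under Lebesgue measure they are orthonormal, and by Hoeffding's inequality they are uniformly sub-Gaussian. Expanding the squares gives
$$\int(w_{rj}^2-1)(w_{r'j'}^2-1)\,dx=1_{j=j'}\Big(2\cdot1_{r=r'}-\frac3{2q}\Big).$$
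Therefore, for all real coefficients $\lambda_l$,
$$\int\Big(\sum_l\lambda_l(w_l^2-1)\Big)^2dx\le2\sum_l\lambda_l^2.\tag{13}$$

Draw independent $G_1,\dots,G_m\sim N(0,I_D)$ and an independent uniform index $L\in\{1,\dots,m\}$. Put
$$b_l=\tau\langle G_l,u\rangle,\qquad g=-\frac1a\sum_lb_lw_l,\qquad f=b_L+aw_L.$$
Write $[x]_c$ for $x$ clipped to $[-c,c]$. Let $P_{G,L}$ have regression function $f$, standard Gaussian noise, and design density proportional to $1+[g]_c$. For a small constant $c$, Assumption 1 holds.

Each component of $aw_L$ has squared Sobolev norm at most $(2\lceil m/q\rceil)^{2s}a^2/q$. This is $O(a^2)$ if $m\le q$. Otherwise it is
$$\lesssim(m/q)^{2s+1}t^{23}D/n\le t^{-18}\,d^{2s+1}/(q^{2s+1}n)\lesssim t^{-18}.$$
So (5) applies with $\beta=\tau G_L$.

**Step 2: A decomposition into three parts.** Let $\nu$ be the law under which $x$ is uniform and $y$ is an independent standard Gaussian. Without clipping, the density of $P_{G,L}$ relative to $\nu$ would be $F=(1+g)e^{yf-f^2/2}$. Let $e_L=\exp(ayw_L-a^2w_L^2/2)$, and define
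$$\begin{aligned}h_1&=g+y\sum_lb_l(1-w_l^2),\\h_2&=-\sum_{l\ne L}b_l\chi_l,\qquad\text{where }\chi_l=w_l\frac{e_L-1}a+y(1-w_l^2),\\h_3&=F-1-h_1-h_2.\end{aligned}$$
The function $h_1$ does not depend on $L$, and $h_2$ does not depend on $G_L$. All three functions have $\nu$-integral zero, because $u$ is centered and independent of $(w,y)$ and because $\int F\,d\nu=1$. Direct substitution gives $h_3=e_L-1+R$, where
$$R=\Big[(1+g)e_L\big(e^{b_L(y-aw_L)-b_L^2/2}-1\big)-b_Ly\Big]-b_Lw_L\frac{e_L-1-ayw_L}a.\tag{14}$$

Draw $(x,y)\sim\nu$ independently of $(G,L)$. The event $\mathcal T=\{|y|\le t,\ \max_l|w_l|\le t\}$ fails with negligible probability. On $\mathcal T$ we have $|e_L-1|\lesssim at^2$ and $|\chi_l|\lesssim t^3$. Given $(x,y)$, the $b_l$ are independent centered Gaussians with variance at most $2\rho^2$. Hence, outside an event of negligible probability,
$$|b_L|\lesssim\rho t,\qquad|g|+|h_1|\lesssim\eta t^2,\qquad|h_2|\lesssim\eta at^4.$$
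On this event the bracket in (14) is $O(\rho\eta t^4)$ and the last term is $O(\rho at^6)$. So $3|R|\le r_n:=C\rho\eta t^6=o(1)$.

Let $\Pi_1,\Pi_2,\Pi_3$ be the probability measures whose $\nu$-densities are proportional to
$$1+[3h_1]_{1/2},\qquad1+[3h_2]_{1/2},\qquad1+[3(e_L-1)]_{1/4}+[3R]_{r_n}.$$
Every clipping, including that of $g$, is active only with negligible probability. The unclipped functions have polynomially bounded second moments. Indeed, $f$ and $aw_L$ are sub-Gaussian with parameter $o(1)$, so $e^{yf-f^2/2}$ and $e_L$ have bounded fourth moments.

By Cauchy–Schwarz, clipping and renormalizing have a negligible effect in mean. Since $F=\frac13\sum_{r=1}^3(1+3h_r)$, we conclude that
$$\mathbb E\,\big\|P_{G,L}-\tfrac13(\Pi_1+\Pi_2+\Pi_3)\big\|_{\rm TV}\quad\text{is negligible}.\tag{15}$$

Draw $n$ labelled observations from this mixture and sort them by label. The stream then has three blocks, which are independent given $(G,L)$ and the block sizes. The sizes are independent of $(G,L)$. By (15) and the bound on the worst-order risk, (5) holds for this stream.

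Let $\mathcal C$ consist of the seed and the block sizes, and let $S$ be the state after the first block. Because $\Pi_1$ does not involve $L$, the index $L$ is independent of $(G,S,\mathcal C)$.

**Step 3: The third block carries little information.** Omitting $[3R]_{r_n}$ from the definition of $\Pi_3$ gives a measure $\Pi_3^0$ that does not depend on $G$. Its $\nu$-density is bounded below and differs from that of $\Pi_3$ by $O(r_n)$. Thus $\mathrm{KL}(\Pi_3\|\Pi_3^0)\lesssim r_n^2$. Writing $\mathcal Z$ for the third block,
$$I(G;\mathcal Z\mid L,\mathcal C)\lesssim nr_n^2\lesssim D/t.\tag{16}$$

**Step 4: The second block can be simulated.** Let $\tilde G$ be as in Lemma 6.2, with $\varsigma=t^{-9}$. We generate the second block from $(L,\tilde G_{-L})$ and fresh randomness.

Put $\Gamma(z)=-\tau1_{\mathcal T}\,(\chi_lu)_{l\ne L}\in\mathbb R^{D(m-1)}$, so that $h_2=\langle G_{-L},\Gamma\rangle$ on $\mathcal T$. Since $Dm\le n$, we have $|\Gamma|^2\lesssim\tau^2Dmt^6\le t^{11}$. The orthonormality of the $w_l$, the bound (13) and the independence of $u$ from $(w,y)$ give
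$$\int\Gamma\Gamma^Td\nu\preceq C\tau^2t^4I.$$

Draw $z_1,\dots,z_{4n}$ independently from $\nu$, and let $\mathbf\Gamma$ be the matrix with rows $\Gamma(z_i)^T$. By (F1), $\|\mathbf\Gamma\|_{\rm op}^2\le t^{14}$ outside an event of negligible probability. When this bound holds we can form
$$V=\mathbf\Gamma\tilde G_{-L}+V',\qquad V'\sim N\big(0,\ t^{-4}I-\varsigma^2\mathbf\Gamma\mathbf\Gamma^T\big).$$
Conditionally on $G$, $L$, $\mathcal C$, the $z_i$ and the other two blocks, the coordinates $V_i$ are independent with laws $N(\langle G_{-L},\Gamma(z_i)\rangle,t^{-4})$.

Accept $z_i$ with probability $(1+[3V_i]_1)/2$. The noise in $V_i$ is centered, and clipping occurs with negligible probability. The acceptance probability given $(G,L,z_i)$ therefore differs from $(1+3h_2(z_i))/2$ by an amount with negligible mean.

It follows that, up to negligible total variation, at least $n$ points are accepted and the accepted points are independent draws from $\Pi_2$. Use as many of them as needed for the second block, and use arbitrary points if the construction fails. The bound (5) continues to hold.

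**Step 5: Conclusion.** Restarting the algorithm from $S$, we have built from $(L,\mathcal C,S,\tilde G_{-L},\mathcal Z)$ an estimate $T/\tau$ of $G_L$ with mean squared error $o(D)$. The vector $G_L$ is standard Gaussian and independent of $(L,\mathcal C)$. By (F2),
$$D\le I(G_L;S,\tilde G_{-L},\mathcal Z\mid L,\mathcal C).$$
Given $(G,L,\mathcal C)$, the block $\mathcal Z$ is independent of $(S,\tilde G)$. The chain rule, Lemma 6.2 and (16) now give
$$D\le\frac1m\sum_lI(G_l;S,\tilde G_{-l}\mid\mathcal C)+I(G;\mathcal Z\mid L,\mathcal C)\le\frac{2t^{18}B}m+\frac{CD}t.$$
Hence $B\gtrsim Dm/t^{18}\gtrsim\min\{d^{1+\kappa},n\}/t^{63}$. ∎

### 6.6 Proof of Theorem 4.2(b)

Theorems 4.4 and 4.5 both apply to a symmetric algorithm. If $d^{1+\kappa}\le n$, then
$$M\le\min\{n,d^{1+\kappa}\}+\min\{np,dp^{1/\kappa}\},$$
and the two theorems together give the claim. If $d^{1+\kappa}>n$, then $p=dn^{\kappa-1}>d^{\kappa^2}$, so $d^\kappa<p^{1/\kappa}$. In that case $M\le2\min\{np,dp^{1/\kappa}\}$, and Theorem 4.4 gives the claim. ∎
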